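# Limits of primal recovery in the proximal-projection bundle method without Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal points that Kiwiel's proximal-projection bundle method builds in Lagrangian relaxation of a feasible convex program over a compact set. Without Lagrange multipliers, these points are known to approach optimality only along a subsequence. We show that the restriction is necessary. On one semidefinite program of order 4, with exact eigenvectors, all cuts kept, and a suitable starting point and admissible stepsizes, all but $O(\ln^2k)$ of the first $k$ primal matrices belong to a sequence converging to the *worst* feasible point. For runs with infinitely many descent steps, we then find two sharp conditions under which all primal cluster points of the descent steps are optimal. With exact evaluations, a lower bound $\theta$ on the ratio of stepsizes of consecutive descent steps guarantees this if and only if $\theta>1-\kappa$, where $\kappa$ is the descent parameter. With nondecreasing stepsizes, a nonincreasing bound on the evaluation error of the $l$th descent step guarantees it if and only if the bound is $O(1/l)$.

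**Key words.** proximal bundle methods, Lagrangian relaxation, primal recovery, semidefinite programming, counterexamples

**AMS subject classifications.** 65K05, 90C22, 90C25

## 1. Introduction

Our subject is the recovery of solutions to the convex program

$$\psi_0^{\max}:=\max\ \psi_0(z)\quad\text{s.t.}\quad\psi(z)\ge0,\ z\in Z,\tag{1.1}$$

from its Lagrangian dual

$$f_*:=\inf_{u\in C}f(u),\qquad f(u):=\max_{z\in Z}\{\psi_0(z)+\langle u,\psi(z)\rangle\},\qquad C:=\mathbb R^n_+.\tag{1.2}$$

Here $Z$ is a compact convex subset of a Euclidean space, $\psi=(\psi_1,\dots,\psi_n)$, and $\psi_0,\dots,\psi_n$ are finite, concave and upper semicontinuous on $Z$. We assume that (1.1) is feasible, but not that (1.2) has a solution. Dual solutions may be absent, for instance, in a semidefinite program (SDP) without strictly feasible points.

The proximal-projection method of Kiwiel [Kiw06] minimizes $f$ and combines the Lagrangian solutions into aggregate primal points $\hat z^k$. This form of recovery was studied earlier in [FeK00] and, for SDPs with a solvable dual, in [Hel04, Thm. 3.6]. A distinctive feature of [Kiw06, Thm. 5.2 and Rem. 5.7(i)] is that no dual solution is needed. However, optimality up to the evaluation error is then obtained only along some subsequence. It is known to hold along all descent steps when the prox centers are bounded [Kiw06, Lem. 3.4], but with exact evaluations and no dual solution the centers are unbounded.

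We determine how far this result can be improved. A run with infinitely many descent steps is said to have *full recovery* if every cluster point of the $\hat z^k$ of its descent steps solves (1.1). Let $\tau_l$ and $\eta_l$ be the stepsize and the evaluation error of the $l$th descent step.

First, full recovery can fail badly. In Theorem 5.4, for a fixed SDP with two constraints besides the trace condition, exact evaluations and admissible stepsizes make almost all $\hat z^k$ approach the feasible point that *minimizes* $\psi_0$. On that run, stopping when the predicted descent falls below any tolerance less than $1/2$ returns a matrix with this worst value.

Second, full recovery holds for exact evaluations if $\tau_{l+1}\ge\theta\tau_l$ with $\theta>1-\kappa$, and for nondecreasing stepsizes if $\eta_l=O(1/l)$ (Theorem 3.4). Neither multipliers nor upper bounds on stepsizes are required.

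Third, both conditions are sharp. Full recovery can fail for $\theta=1-\kappa$ (Theorem 4.3). With a constant stepsize, it can fail under every nonincreasing error bound that is not $O(1/l)$ (Theorem 4.4).

The efficiency estimates of [DíG23, DiG23, LiZ26] assume that the minimum of $f$ is attained, so they do not address these questions. For exact proximal steps, the subgradient norms decrease monotonically [Gül91]. For steps with relative errors, the estimates of [MoS10] concern best iterates and averages. Our Lemma 3.3 restores monotonicity up to a constant factor. It uses finite dimension through a packing argument, in the spirit of work on self-contracted curves [DDDL15]. Defining a function by a prescribed run, as in section 4, is a standard device (see, e.g., [THG17]), and the nested degeneracy of our SDP resembles that in [Stu00].

Section 2 recalls the method, and section 3 gives the sufficient conditions. Their sharpness is shown in section 4. The SDP is treated in section 5. We write $|\cdot|$ for the Euclidean norm and $P_C$ for the projection onto $C$.

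## 2. The method

At a trial point $u^k\in C$, the oracle returns $z^k\in Z$. This gives the *cut* $f_k:=\psi_0(z^k)+\langle\cdot,\psi(z^k)\rangle$. The evaluation errors $f(u^k)-f_k(u^k)\ge0$ are assumed bounded. We restate [Kiw06, Alg. 2.1] in condensed form.

**Algorithm 2.1.** Fix $\kappa\in(0,1)$, $t_1\ge t_{\min}>0$ and $u^1\in C$. Let $\hat u^1:=u^1$, $f^1_{\hat u}:=f_1(u^1)$, $\bar f_0:=f_1$ and $p_C^0:=0$. Iteration $k$ is as follows.

*Step 1.* Pick a convex model $\check f_k\ge\max\{\bar f_{k-1},f_k\}$ that minorizes $f$ on $C$.

*Step 2.* Let $\check u$ minimize $\check f_k+\langle p_C^{k-1},\cdot\rangle+|\cdot-\hat u^k|^2/2t_k$ over $\mathbb R^n$. Put $p_f^k:=(\hat u^k-\check u)/t_k-p_C^{k-1}$ and $\bar f_k:=\check f_k(\check u)+\langle p_f^k,\cdot-\check u\rangle$.

*Step 3.* Put $u^{k+1}:=P_C(\hat u^k-t_kp_f^k)$, $p^k:=(\hat u^k-u^{k+1})/t_k$ and $p_C^k:=p^k-p_f^k$. Compute the *predicted descent* $v_k:=f_{\hat u}^k-\bar f_k(u^{k+1})$ and $\epsilon_k:=v_k-t_k|p^k|^2$.

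*Step 4.* Stop if $p^k=0$ and $\epsilon_k\le0$. If $v_k<-\epsilon_k$, make a *correction*: multiply $t_k$ by 10 and return to Step 2.

*Step 5.* Call the oracle at $u^{k+1}$. If $f_{k+1}(u^{k+1})\le f_{\hat u}^k-\kappa v_k$, take $u^{k+1}$ and $f_{k+1}(u^{k+1})$ as the next center $\hat u^{k+1}$ and value $f_{\hat u}^{k+1}$ (a *descent step*). Otherwise keep both (a *null step*).

*Step 6.* After a descent step, choose $t_{k+1}\ge t_k$. After a null step, choose $t_{k+1}\in[t_{\min},t_k]$, with $t_{k+1}=t_k$ if a correction has occurred at the current center.

The models of [Kiw06, sects. 5.2, 5.3, 5.5] each come with an aggregate point $\hat z^k$, and section 3 covers all of them. Our examples use either *accumulation*, $\check f_k=\max_{j\le k}f_j$, or the *two-cut model* $\check f_k=\max\{\bar f_{k-1},f_k\}$. For both, $\bar f_k$ is a convex combination of the pieces active at $\check u$, and $\hat z^k$ is the same combination of their primal points.

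**Lemma 2.2** ([Kiw06, Lems. 2.2 and 5.1]). *At Step 5 we have $v_k>0$, $\hat z^k\in Z$, and*

$$f_{\hat u}^k-v_k+\langle p^k,u-u^{k+1}\rangle\le f(u)\quad\text{for all }u\in C,\tag{2.1}$$

$$v_k\ge\max\{t_k|p^k|^2/2,\ |\epsilon_k|\},\tag{2.2}$$

$$\psi_0(\hat z^k)\ge f_{\hat u}^k-\epsilon_k-\langle p^k,\hat u^k\rangle,\qquad\psi(\hat z^k)\ge p^k.\tag{2.3}$$

Let $K$ be the set of descent iterations, assumed infinite. Since $f_{\hat u}^k$ is bounded below, $\sum_{k\in K}v_k<\infty$. Thus $\epsilon_k\to0$ and $p^k\to0$ on $K$ by (2.2), and (2.3) shows that

$$\text{all cluster points of }\{\hat z^k\}_{k\in K}\text{ are feasible.}\tag{2.4}$$

Their optimality depends on the term $\langle p^k,\hat u^k\rangle$.

In our examples $\check u$ always lies in $C$. By induction $p_C^k=0$, so each iteration is *plain*:

$$u^{k+1}=\arg\min\{\check f_k+|\cdot-\hat u^k|^2/2t_k\},\qquad v_k=f_{\hat u}^k-\check f_k(u^{k+1}).\tag{2.5}$$

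Throughout, let $\rho:=1-\kappa$. The descent test of a plain iteration reads

$$f_{k+1}(u^{k+1})-\check f_k(u^{k+1})\le\rho v_k.\tag{2.6}$$

The examples also have $v_k>0$ and $\epsilon_k\ge0$, so Step 4 has no effect. The inequality $\epsilon_k\ge0$ is automatic for exact evaluations, by (2.1).

## 3. Convergence along all descent steps

Let the $l$th descent step occur at iteration $k$. Write $x_l,F_l,p_l,w_l,\tau_l$ for $\hat u^k,f_{\hat u}^k,p^k,v_k,t_k$ at Step 5, and let

$$\eta_l:=f(x_{l+1})-F_{l+1},\quad s_l:=(2w_l/\tau_l)^{1/2},\quad\sigma_l:=(2\eta_l/\tau_l)^{1/2},\quad T_l:=\sum_{i\le l}\tau_i.$$

Then $x_{l+1}=x_l-\tau_lp_l$, $|p_l|\le s_l$, $F_l-F_{l+1}\ge\kappa w_l$, and $F_l$ decreases to a finite limit $F_\infty$. By (2.1),

$$F_i-w_i+\langle p_i,x_{j+1}-x_{i+1}\rangle\le F_{j+1}+\eta_j\quad\text{for all }i,j.\tag{3.1}$$

We bound the growth of $s_l$, first over one step and then over any number of steps.

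**Lemma 3.1.** *If $\tau_{l+1}\ge\rho\tau_l$, then $s_{l+1}\le(4/\kappa)\max\{s_l,\sigma_{l+1}\}$.*

*Proof.* Taking $i=l$ and $j=l+1$ in (3.1) gives

$$\kappa(w_l+w_{l+1})\le F_l-F_{l+2}\le w_l+\eta_{l+1}+\tau_{l+1}s_ls_{l+1}.$$

Hence $\kappa s_{l+1}^2\le s_l^2+\sigma_{l+1}^2+2s_ls_{l+1}$. We may assume $s_{l+1}\ge\max\{s_l,\sigma_{l+1}\}$, and then the right side is at most $4s_{l+1}\max\{s_l,\sigma_{l+1}\}$. □

Fix $\theta\in(\rho,1)$. Since $\kappa/(1-\theta)>1$, there are an integer $m\ge1$ and $c\in(0,1/2)$ such that

$$\kappa(1+\theta+\dots+\theta^m)\ge1/(1-2c).\tag{3.2}$$

The next lemma says that a lasting increase of $s_l$ forces the vector $p_l/s_l$ to move.

**Lemma 3.2.** *Let $j\ge i+m$. Suppose that $\tau_{l+1}\ge\theta\tau_l$ and $s_{l+1}\ge s_i$ for $i\le l<j$, that $\sigma_i^2,\sigma_j^2\le c\kappa s_i^2$, and that $s_j\ge2s_i/(c\kappa)$. Then $|p_i/s_i-p_j/s_j|\ge c\kappa/4$.*

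*Proof.* Let $D:=F_i-F_{j+1}\ge\kappa\sum_{l=i}^jw_l$ and $d:=x_{i+1}-x_{j+1}$. Since $w_l\ge\theta^{l-i}w_i$ for $i\le l\le j$, (3.2) gives $w_i\le(1-2c)D$. Also $\eta_j\le c\kappa w_j\le cD$ and $\eta_i\le w_i$. Using (3.1) as written and with $i,j$ interchanged, we get

$$\langle p_i,d\rangle\ge D-w_i-\eta_j\ge cD,\qquad\langle p_j,d\rangle\le w_i+(F_{i+1}-F_j)+w_j\le D/\kappa.$$

In particular $d\ne0$. Moreover, $|d|\le\sum_{l=i+1}^j2w_l/s_l\le2D/(\kappa s_i)$. Therefore

$$\Big\langle\frac{p_i}{s_i}-\frac{p_j}{s_j},d\Big\rangle\ge\frac{cD}{s_i}-\frac D{\kappa s_j}\ge\frac{cD}{2s_i}\ge\frac{c\kappa}4|d|.\qquad\square$$

**Lemma 3.3.** *There is a constant $\Gamma=\Gamma(n,\kappa,\theta)$ such that, whenever $\tau_{l+1}\ge\theta\tau_l$ for $a\le l<b$,*

$$s_b\le\Gamma\max\{s_a,\sigma_a,\dots,\sigma_b\}.$$

*Proof.* Let $G:=4/\kappa$, $Q:=G\max\{G^m,2/(c\kappa)\}$, and fix an integer $N>(1+8/(c\kappa))^n$. Put

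$$S:=\max\{s_a,\ (c\kappa)^{-1/2}\max_{a\le l\le b}\sigma_l\}.$$

It suffices to show that $s_b\le SQ^N$. Suppose otherwise. For $\nu=1,\dots,N$, let $i_\nu<b$ be the last index in $[a,b]$ with $s_{i_\nu}\le SQ^\nu$. Lemma 3.1 gives $SQ^\nu<G\max\{s_{i_\nu},S\}$, so $s_{i_\nu}>SQ^\nu/G\ge S$.

Consider $i=i_\nu$ and $j=i_{\nu'}$ with $\nu<\nu'$. Then $j\ge i$ and $s_j>(Q/G)s_i$, whereas Lemma 3.1 gives $s_j\le G^{j-i}s_i$. Thus $j\ge i+m$, and Lemma 3.2 applies. The unit ball therefore contains $N$ points $p_{i_\nu}/s_{i_\nu}$ at mutual distances at least $c\kappa/4$. Comparing volumes yields $N\le(1+8/(c\kappa))^n$, a contradiction. □

**Theorem 3.4.** *Suppose that $K$ is infinite, that $\tau_{l+1}\ge\theta\tau_l$ for some $\theta>1-\kappa$ and all large $l$, and that $\eta_l=O(\tau_l/T_l)$. Then:*

(i) *$|p_l|=O(T_l^{-1/2})$ and $\langle p_l,x_l\rangle\to0$.*

(ii) *Each cluster point $z$ of $\{\hat z^k\}_{k\in K}$ is feasible and satisfies $\psi_0(z)\ge\psi_0^{\max}-\liminf_l\eta_l$.*

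*Proof.* We may assume $\theta<1$. Let $\eta_l\le E\tau_l/T_l$ for all $l$. Given $b$, let $a'$ be the first index with $T_{a'}\ge T_b/2$. Then $a'\to\infty$ as $b\to\infty$, and

$$\sum_{l=a'}^b\tau_l>T_b/2,\qquad\sum_{l=a'}^b\tau_ls_l^2\le2(F_1-F_\infty)/\kappa.$$

Hence some $a\in[a',b]$ has $s_a^2\le4(F_1-F_\infty)/(\kappa T_b)$. Since $\sigma_l^2\le4E/T_b$ on $[a,b]$, Lemma 3.3 yields $|p_b|\le s_b=O(T_b^{-1/2})$.

For $i\le b$, the Cauchy–Schwarz inequality gives

$$|x_b|\le|x_i|+\sum_{l=i}^{b-1}\tau_ls_l\le|x_i|+\big(2T_b(F_i-F_\infty)/\kappa\big)^{1/2}.$$

Letting $b\to\infty$ and then $i\to\infty$ shows that $|x_b|=o(T_b^{1/2})$. This proves (i).

By (i), (2.3) and (2.4), each cluster point $z$ is feasible with $\psi_0(z)\ge F_\infty$. Weak duality gives $F_{l+1}\ge\psi_0^{\max}-\eta_l$, and (ii) follows. □

*Remark 3.5.* The constant $\Gamma$ is very large, and we do not claim that it is optimal. What cannot be relaxed are the conditions on $\theta$ and $\eta_l$, as we show next.

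## 4. Sharpness of the conditions

### 4.1. Problems defined by runs

Let $u^k\in C$ be distinct points, and let $f_k=a_k+\langle g^k,\cdot\rangle$ be affine functions with bounded coefficients and values $\phi_k:=f_k(u^k)>0$. Put $z^k:=(a_k,g^k)$ and

$$Z:=\overline{\operatorname{co}}\{0,z^1,z^2,\dots\}\subset\mathbb R^{1+n},\qquad(\psi_0(z),\psi(z)):=z.\tag{4.1}$$

This is an instance of (1.1) with $f=\max\{0,\sup_jf_j\}$. Since $0$ is feasible, $\psi_0^{\max}\ge0$. Let the oracle return $z^k$ at $u^k$ and an exact solution elsewhere. Its error at $u^k$ is $\sup_jf_j(u^k)-\phi_k$.

Here $\hat z^k$ is the coefficient vector of $\bar f_k$. In view of (2.4), if

$$\bar f_k(0)\le-1\quad\text{for infinitely many }k\in K,\tag{4.2}$$

then $\{\hat z^k\}_{k\in K}$ has a feasible cluster point with value at most $\psi_0^{\max}-1$.

### 4.2. The stepsize ratio

Write $u=(r,y,\xi)\in\mathbb R^3$. A *finite run* consists of $N$ plain iterations with accumulation, given by points $u^1,\dots,u^{N+1}$, values $\phi_1,\dots,\phi_{N+1}$, stepsizes $t_1,\dots,t_N$, and cuts $f_1,\dots,f_N$ with $f_k(u^k)=\phi_k$. The cut at $u^{N+1}$ is left open, and for the moment we ignore $C$ and $t_{\min}$. The run is *regular* if

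- (R1) $f_j(u^k)<\phi_k$ whenever $j\ne k$;
- (R2) the values $\phi_k$ strictly decrease;
- (R3) every cut strictly decreases in $r$;
- (R4) the first and last steps are descent steps, no two null steps are consecutive, $t_{k+1}=\rho t_k$ after null steps, and $t_{k+1}\ge t_k$ after descent steps.

We first build runs of bounded size whose final aggregate cut is arbitrarily steep.

**Lemma 4.1.** *There are constants $\gamma,L>0$, depending only on $\kappa$, such that for each $\beta\ge1$ some regular run has the following properties:*

(i) *$u^1=(0,0,\gamma)$, $t_1=1$, and all points have $\xi\ge0$;*

(ii) *$|u^k|$, $|\phi_k|$ and $|\check f_k(u^{k+1})|$ are at most $L$;*

(iii) *each $f_k$ with $k<N$ has the form $a-r+b\xi$, and $f_N$ has the form $a-r+\beta y$, always with $|a|\le L$;*

(iv) *$f_N$ is the only cut active at $u^{N+1}$.*

*Proof.* Let $\alpha:=2/\kappa$ and $\gamma:=(\alpha/\rho)^{1/2}>1$. Take an integer $Q\ge1$ with $\alpha+\rho Q/2>\beta^2$, and define

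$$E_{2q}:=(\alpha+\rho q/2)\rho^q\quad(0\le q\le Q),\qquad E_{2q+1}:=E_{2q+2}+\rho^q\quad(0\le q<Q).$$

Then

$$E_{2q+2}=\rho(E_{2q}+\rho^{q+1}/2).\tag{4.3}$$

Since $\kappa E_{2q}\ge2\rho^q$, it follows that $E_i-E_{i+1}\ge\rho^Q/2$ for all $i<2Q$.

Choose $0=\xi_0<\dots<\xi_{2Q}$ so that, with $d_i:=\xi_{i+1}-\xi_i$ and $b_i:=E_i/d_i$,

$$E_{i+1}(1+d_i/d_{i+1})<E_i\ \ (i\le2Q-2),\qquad\gamma\xi_{2Q}<\rho^Q/2,\qquad b_i\ge\gamma+1.\tag{4.4}$$

The first condition involves only ratios of the $d_i$, and the others follow after scaling all $d_i$ down. Let $\chi_i(\xi):=b_i(\xi_{i+1}-\xi)$ for $i<2Q$. The first condition gives $b_{i+1}<b_i$ and $\chi_{i+1}<\chi_i$ on $(-\infty,\xi_i]$. Since also $\chi_i(\xi_j)\le0$ for $j>i$,

$$\chi_j(\xi_j)=E_j,\qquad\chi_i(\xi_j)<E_j\quad(i\ne j).\tag{4.5}$$

By (4.4), the numbers $H_i:=E_i+\gamma\xi_i$ are positive and strictly decreasing, with $H_0=\alpha<\gamma^2$.

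Let $N:=2Q+2$ and

$$f_1:=-r+\gamma\xi,\qquad f_{i+2}:=f_1+\chi_i(\xi)\quad(0\le i<2Q),\qquad f_N:=H_{2Q}-r+\beta y.$$

We verify that the run visits points $u^{i+2}=(r_i,0,\xi_i)$, $0\le i\le2Q$, to which we assign the values $\phi_{i+2}:=H_i-r_i=f_1(u^{i+2})+E_i$.

The first iteration gives $u^2=(1,0,0)$ and $v_1=1+\gamma^2$. It is a descent step by (2.6), because $E_0=\rho\gamma^2$.

Suppose the center is $u^{2q+2}$, with $q<Q$. At iteration $i+2$, use $t=\rho^q$ if $i=2q$, and $t=\rho^{q+1}$ if $i=2q+1$. The model is separable, and its subdifferential in $\xi$ at $\xi_{i+1}$ is $[\gamma-b_i,\gamma]$. By (4.4), this interval contains $(\xi_{2q}-\xi_{i+1})/t\in(-1,0)$. Hence the trial point is $(r_{2q}+t,0,\xi_{i+1})$, the model equals $f_1$ there, and the predicted descent is

$$v=E_{2q}+t-\gamma(\xi_{i+1}-\xi_{2q})\in(E_{2q}+t/2,\ E_{2q}+t).$$

The test (2.6) reads $E_{i+1}\le\rho v$. By (4.3), it fails for $i=2q$ and holds for $i=2q+1$.

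At iteration $N$, use $t=\rho^Q$. At $u^{N+1}:=u^N+t(1,-\beta,0)$, the earlier cuts are at most $\phi_N-t-E_{2Q}$. The cut $f_N$ equals $\phi_N-t-t\beta^2$, which is larger by the choice of $Q$. Thus $u^{N+1}$ is the trial point, and (iv) holds. Set $\phi_{N+1}:=\phi_N-\frac{1+\kappa}2t(1+\beta^2)$. This value gives a descent step and exceeds all cuts at $u^{N+1}$.

Property (R1) at the other points follows from (4.5), $\xi_{2Q}<\gamma$, and the ordering of the $H_i$. Property (R2) follows from the same ordering, except after null steps, where $\phi_{2q+3}-\phi_{2q+4}=\rho^{q+1}-\gamma d_{2q+1}>0$. Properties (R3) and (R4) hold by construction. Finally, $0\le r\le2+1/\kappa$ at all points, $\rho^Q\beta\le\rho^Q\beta^2<\alpha$, and $0<\chi_i(0)\le\alpha$. All values and model values at trial points lie between $-r$ and $\gamma^2$. These bounds give $L$. □

Call a regular run *admissible* if its points lie in $\mathbb R^3_+$, its values lie in $(0,1]$, and its stepsizes are at least $t_{\min}$. We include the empty run with $u^1=0$ and $\phi_1=1$.

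**Lemma 4.2.** *Every admissible run extends to a longer admissible run whose last aggregate cut is at most $-1$ at the origin. The new cuts may be chosen with $|a_k|\le2$ and $|g^k|\le1$.*

*Proof.* Let $x:=u^{N+1}$ and $F:=\phi_{N+1}$. Put $\Delta:=F/2$, $\zeta:=\rho\Delta/4$ and $F':=F-\Delta+2\zeta$. We make one long step and then attach a scaled copy of the run of Lemma 4.1.

Let $o:=(R,L,0)$ and $e:=(R,L,\gamma)$. By (R3), we can fix $R\ge L$ so large that, for all $|\tilde u|\le L$,

$$\langle g^j,\tilde u+o\rangle<0\quad(j\le N),\qquad\Delta\langle e,\tilde u+o\rangle/|e|^2>\Delta-\zeta.\tag{4.6}$$

Next fix $\omega>0$ with $\omega(R+L)<\zeta$ and $\omega|e|^2<\Delta$. Take the run of Lemma 4.1 for $\beta:=2/(\omega L)$, and mark its data with tildes. For a scale $S>0$, its copy has points, values, cuts and stepsizes

$$S(\tilde u^k+o),\qquad F'+\omega\tilde\phi_k,\qquad F'+\omega\tilde f_k(\cdot/S-o),\qquad S^2\tilde t_k/\omega.$$

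This transformation preserves (2.5) and (2.6). The copy starts at $Se$ and lies in $\mathbb R^3_+$. Its values and model values at trial points lie in

$$I:=(F'-\zeta,F'+\zeta)\subset(0,F-\kappa\Delta).$$

Join the two runs by

$$f_{N+1}:=F-\Delta\frac{\langle Se-x,\cdot-x\rangle}{|Se-x|^2},\qquad t_{N+1}:=\frac{|Se-x|^2}\Delta.$$

We check the joined run as $S\to\infty$.

At the points of the copy, (4.6) shows that $f_1,\dots,f_N$ tend to $-\infty$ and that $f_{N+1}$ is eventually below $F'-\zeta$. Hence iteration $N+1$ has trial point $Se$ and predicted descent $\Delta$, and it is a descent step. Afterwards $f_1,\dots,f_{N+1}$ are inactive, so the copy runs unchanged.

At any fixed point, including the origin and the old trial points, $f_{N+1}$ tends to $F$. By Lemma 4.1(iii), each cut of the copy except the last tends to a number $F'+\omega(R+a)\in I$. The last tends to a number in $I-2\subset(-2,-1)$. Together with (R2) for the old run, this proves (R1) and the claims about intercepts.

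All new slopes tend to zero, and all new stepsizes tend to infinity. The choice of $\omega$ gives $t_{N+1}<S^2/\omega$ for large $S$. Thus (R2)–(R4) and admissibility hold for large $S$. The last aggregate cut equals the last cut by Lemma 4.1(iv). □

**Theorem 4.3.** *For every $\kappa\in(0,1)$ and $t_{\min}>0$, there are a problem (1.1) with $n=3$ and linear $\psi_0,\psi$, and a run of Algorithm 2.1 with exact evaluations and accumulation, such that $K$ is infinite, $\tau_{l+1}\ge(1-\kappa)\tau_l$ for all $l$, and $\{\hat z^k\}_{k\in K}$ has a feasible cluster point with value at most $\psi_0^{\max}-1$.*

*Proof.* Apply Lemma 4.2 repeatedly, starting from the empty run, and define the problem by (4.1). By (R1), the points are distinct and the evaluations are exact. By (R4), the stepsizes obey Step 6 and the stated ratio bound. Each extension contributes one index to (4.2). □

### 4.3. The evaluation errors

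By [Kiw06, Rem. 5.3(i)], errors that vanish asymptotically do no harm along a suitable subsequence. For full recovery, their rate of decay matters.

**Theorem 4.4.** *Let $\kappa\in(0,1)$ and $t\ge t_{\min}$, and let $\{\bar\eta_l\}$ be positive and nonincreasing with $\sup_ll\bar\eta_l=\infty$. There are a problem (1.1) with $n=2$ and linear $\psi_0,\psi$, and an oracle, such that Algorithm 2.1 with $u^1=0$, the two-cut model and $t_k\equiv t$ behaves as follows. Every step is a descent step, no correction occurs, $\eta_l\le\bar\eta_l$, $\eta_l\to0$, and $\{\hat z^k\}$ has a feasible cluster point with value at most $\psi_0^{\max}-1$.*

*Proof.* Replacing $\bar\eta_l$ by $\min\{\bar\eta_l,l^{-1/2}\}$, we may assume $\bar\eta_l\to0$. We may also take $t=1$, since points can afterwards be multiplied, and slopes divided, by $\sqrt t$.

Write $u=(r,y)$. Starting from $\phi_1:=1$, we prescribe slopes $g^k\ne0$ and numbers $\lambda_k\in\{\kappa,1\}$, and put

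$$u^{k+1}:=u^k-g^k,\qquad\phi_{k+1}:=\phi_k-\lambda_k|g^k|^2,\qquad f_k:=\phi_k+\langle g^k,\cdot-u^k\rangle.$$

The inequality $f_{k-1}(u^{k+1})\le f_k(u^{k+1})$ is equivalent to

$$\langle g^k-g^{k-1},g^k\rangle\le(1-\lambda_{k-1})|g^{k-1}|^2.\tag{4.7}$$

Suppose (4.7) holds for all $k\ge2$ and the points lie in $C$. Then, by induction, the method generates these points with $\bar f_k=f_k$, $\epsilon_k=0$ and $v_k=|g^k|^2$, and every step is a descent step.

We proceed in stages. A stage starts at a point $x\in C$ with value $F\in(0,1]$, where all earlier cuts are at most $F$. All earlier cuts strictly decrease in $r$. Choose $\delta\in(0,1]$ and $c>0$ so that their derivatives along $(1,0)$ and $(1,\delta)$ are at most $-c$. Put $\Delta:=F/3$ and $\beta_i:=i\rho/2$, and let $J$ be the least integer with $\beta_J\Delta\delta\ge2$. For a large integer $N$ and $h:=(\Delta/N)^{1/2}$, the stage consists of

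- (a) $N$ steps with slope $-h(1,\delta)$ and $\lambda=1$;
- (b) steps with slopes $h(-1,\beta_i)$, $i=0,\dots,J$, and $\lambda=\kappa$;
- (c) $N$ steps with slope $(-h/2,0)$ and $\lambda=1$.

Within (b), (4.7) follows from $(\rho/2)(\beta_i+\rho/2)\le\rho(1+\beta_i^2)$. At all other transitions, its left side is nonpositive once $2h\le c$.

Below, the constants in $O(\cdot)$ depend on the stage but not on $N$. Part (a) ends at $x'=(r',y'):=x+Nh(1,\delta)$, with value $F':=F-\Delta(1+\delta^2)$. Up to additive constants $O(h^2)$, the cuts of the three parts are

$$F'-h(r-r')-h\delta(y-y'),\qquad F'-h(r-r')+h\beta_i(y-y'),\qquad F'-\tfrac h2(r-r').\tag{4.8}$$

*New cuts at new points.* A point of (a) has the form $x'-\alpha(1,\delta)$ with $\alpha\ge0$, and its value is $F'+h\alpha(1+\delta^2)$. A later point has the form $x'+(\alpha,0)+O(h)$ with $\alpha\ge0$, and its value is $F'-h\alpha/2+O(h^2)$. In both cases, the cuts (4.8) exceed the value by at most $O(h^2)=O(1/N)$. At the final point $h\alpha=\Delta/2$, so for large $N$ no new cut exceeds its value. This value is $F'-\Delta/4+O(1/N)>0$. Since $Nh\to\infty$, all points lie in $C$ for large $N$.

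*Old cuts at new points.* During (a), the old cuts decrease at least as fast as the values, because $2h\le c$. Afterwards they are at most $F-cNh+O(h)$, which tends to $-\infty$. Thus they cause no error, and the next stage can start at the final point.

*New cuts at old points.* At any fixed point, the cuts (4.8) tend to $F$, $F-\Delta\delta^2-\beta_i\Delta\delta$ and $F'+\Delta/2$, respectively. These limits lie in $(-3,F]$, and the one for $i=J$ is less than $-1$. The points before $x$ have values above $F$, so for large $N$ the new cuts cause no error there. For large $N$ we also have $|a_k|\le3$ and $|g^k|\le1$, and the last cut of (b) is at most $-1$ at the origin.

The indices of the stage are at most $3N$ for large $N$, and $\sup_NN\bar\eta_{3N}=\infty$ by monotonicity. We can therefore choose $N$ so that all the above holds and the errors $O(1/N)$ are at most $\bar\eta_{3N}$. Infinitely many stages give distinct points, since $r$ increases, and they yield (4.2). □

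**Corollary 4.5.** *Consider all problems (1.1) and all runs with infinitely many descent steps.*

(i) *For exact evaluations, the condition $\tau_{l+1}\ge\theta\tau_l$ for all $l$ guarantees full recovery if and only if $\theta>1-\kappa$.*

(ii) *For nondecreasing stepsizes and a positive nonincreasing sequence $\{\bar\eta_l\}$, the condition $\eta_l\le\bar\eta_l$ for all $l$ guarantees full recovery if and only if $\bar\eta_l=O(1/l)$.*

*Proof.* Combine Theorems 3.4, 4.3 and 4.4. For (ii), note that $\tau_l/T_l\ge1/l$. □

## 5. A semidefinite program

### 5.1. The problem

The sets $Z$ of section 4 were made to fit the runs. We now use one fixed problem in symmetric $4\times4$ matrices:

$$\max\ 2z_{12}-z_{33}-z_{44}\quad\text{s.t.}\quad-z_{44}\ge0,\quad2z_{34}-z_{22}\ge0,\quad z\succeq0,\quad\operatorname{tr}z=1.\tag{5.1}$$

The first two constraints are relaxed. Feasibility forces row 4, and then row 2, to vanish. Hence $e_1e_1^T$ is the unique solution, with value $0$, and $e_3e_3^T$ is the unique worst feasible point, with value $-1$.

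For $u=(r,y)$, we have $f=\max\{A,B\}$, where

$$A(u):=\lambda_{\max}\begin{pmatrix}0&1\\1&-y\end{pmatrix},\qquad B(u):=\lambda_{\max}\begin{pmatrix}-1&y\\y&-1-r\end{pmatrix}=\frac{\sqrt{r^2+4y^2}-r}2-1.$$

For $r,y>0$, define $\nu(u),m(u)>1$ by $\nu-1/\nu=y$ and $m-1/m=r/y$. The leading eigenvectors of the two blocks are $(\nu(u),1)$ and $(m(u),1)$, and

$$0<A(u)=1/\nu(u)<1/y,\qquad B(u)=y/m(u)-1.\tag{5.2}$$

In particular, $f_*=0$ is not attained. According to whether $A(u)>B(u)$ or $B(u)>A(u)$, the exact oracle returns the *$A$-cut* with parameter $\nu(u)$ or the *$B$-cut* with parameter $m(u)$:

$$A_\nu(r,y):=\frac{2\nu-y}{\nu^2+1},\qquad B_m(r,y):=\frac{2my-r}{m^2+1}-1.$$

The primal matrix of every $B$-cut has objective value $-1$. Substituting $r=y(m(u)-1/m(u))$ gives

$$B(u)-B_m(u)=(1+B(u))\frac{(m-m(u))^2}{m^2+1}.\tag{5.3}$$

### 5.2. The available steps

In this subsection, $x=(\hat r,\hat y)>0$ is the center and $\check f$ is the accumulated model. We assume that it contains cuts of both kinds, with largest parameters $\bar\nu$ and $\bar m$. Let $u(t)=(r,y)$ be the point (2.5) for stepsize $t$, and let $v$ be its predicted descent. By standard properties of proximal points, $u(t)$ is continuous and $\check f(u(t))$ decreases to $\inf\check f$ as $t\to\infty$.

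**Lemma 5.1.** (i) *We have $u(t)>0$, so $\mu(t):=m(u(t))$ is defined.*

(ii) *If $y>\hat y$, an $A$-cut is active at $u(t)$. If $\mu(t)>m(x)$, a $B$-cut is active.*

(iii) *As $t\to\infty$, $v\to\infty$, $B(u(t))\to\infty$, and $\mu(t)$ tends to a limit in $(2\bar m,4\bar m^2)$.*

*Proof.* The vector $(x-u(t))/t$ is a convex combination of active gradients. These have signs $(0,-)$ for $A$-cuts and $(-,+)$ for $B$-cuts. Hence $r\ge\hat r$. If only $A$-cuts are active, then $r=\hat r$ and $y>\hat y$. If only $B$-cuts are active, then $y<\hat y$. At a point with $r>0\ge y$, only $A$-cuts could be active. This proves (i) and (ii).

The model is unbounded below along $r=3\bar my$, so $\check f(u(t))\to-\infty$. Thus $y,r\to\infty$, and both kinds of cuts are active for large $t$. For large $y$, the active $A$-cut is $A_{\bar\nu}$. The inequality $B_m\le\check f$ reads $r\ge2my-(m^2+1)(1+\check f)$. Its right side increases with $m$ when $\check f<-1$, so the active $B$-cut is $B_{\bar m}$. Equating the two cuts gives

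$$r/y\to2\bar m+(\bar m^2+1)/(\bar\nu^2+1)\in(2\bar m,3\bar m^2).$$

Now (iii) follows from $r/y<\mu<r/y+1$ and (5.2). □

Call the center *high* if $F:=B(x)$ and $m:=m(x)$ satisfy

$$2/m\le F\le\kappa/32,\qquad m\ge4t_{\min}/\rho.$$

Then $m+2\le\hat y<2m$ and $f(x)=F>A(x)$ by (5.2), so the model contains $B_m$. Also $\hat r\ge m^2-1\ge t_{\min}/\rho$.

**Lemma 5.2** (short steps). *At a high center, the stepsize $t=t_{\min}$ gives a descent step at which only $B$-cuts are active. It has $v\le4t/m^2$, and the new center $u=(r,y)$ satisfies*

$$F-4t/m^2\le B(u)<F,\qquad m<m(u)<y<\hat y.$$

*Proof.* The gradient $g$ of $B_m$ belongs to $\partial\check f(x)$, and $|g|\le2/m$. Monotonicity of $\partial\check f$ gives $|p|\le|g|$ for $p:=(x-u)/t$. Hence $y\ge\hat y-2t/m>m$ and

$$B_m(u)\ge F-4t/m^2>1/m>A(u).$$

Thus only $B$-cuts are active, $f(u)=B(u)>0$, and $v\le4t/m^2$. It follows that $r>\hat r$ and $y<\hat y$, whence $m<m(u)<y$.

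On the segment $[x,u]$, the Hessian of $B$ has norm at most $2/\hat r$. Therefore

$$f(u)-\check f(u)\le B(u)-B_m(u)\le t^2|p|^2/\hat r\le\rho t|p|^2\le\rho v,$$

which is (2.6). □

**Lemma 5.3** (long steps). *Let the center be high.*

(i) (*$B$-probe*) *Every sufficiently large $t$ gives a null step with $v\ge1/2$ that adds a $B$-cut with parameter in $(2\bar m,4\bar m^2)$.*

(ii) (*$A$-probe*) *If $\bar m\ge2\max\{\hat y,(\bar\nu+1)^2\}$, then some $t\ge t_{\min}$ gives a null step with $v\ge1/2$ that adds an $A$-cut with parameter above $2\bar\nu$.*

(iii) (*jump*) *Suppose the model contains $B_M$, where $4m/\rho\le M\le2\bar\nu$, and no $B$-cut with parameter in $(M/2,M)$. Then some $t\ge t_{\min}$ gives a descent step with $v\ge\kappa F$ to a point $u$ with $B(u)=\rho F>A(u)$ and $m(u)\ge3M/4$.*

*Proof.* (i) This follows from Lemma 5.1(iii), since $A<1$.

For the other parts, Lemmas 5.1 and 5.2 show that $\mu$ takes every value in $[\hat y,\bar m]$ on $[t_{\min},\infty)$. A $B$-cut is active at each such trial point. If $\mu(t)$ is itself the parameter of a stored $B$-cut, then (5.3) gives

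$$\check f(u(t))=B(u(t))=y/\mu(t)-1>-1.\tag{5.4}$$

(ii) Choose $t$ with $\mu(t)=\bar m$. If $y>\hat y$, some $A_\nu$ is active, and $A_\nu>-1$ yields $y<(\nu+1)^2$. In either case $y\le\bar m/2$, so $\check f=B\le-1/2$ at the trial point. Since $f>0$ and $\kappa v>\kappa/2>F$, the step is null, and it adds an $A$-cut. Finally, $A_{\bar\nu}\le\check f<0$ gives $\nu(u(t))>y>2\bar\nu$.

(iii) Choose $t_{\min}<t'<t''$ with $\mu(t')=3M/4$, $\mu(t'')=M$, and $\mu\ge3M/4$ on $[t',t'']$.

At $u(t'')$ we have $y\ge M$, since otherwise (5.4) would give $\check f<0<A_{\bar\nu}$. Hence an $A$-cut is active there, and

$$0\le\check f=B\le A<1/M<\rho F.$$

By monotonicity, $\check f(u(t))\ge0$ for all $t\le t''$.

At $u(t')$, some $B_{m'}$ is active. By assumption $|m'-3M/4|\ge m'/4$, so (5.3) gives $B(u(t'))\ge1/32>\rho F$. Thus $B(u(t))=\rho F$ for some $t\in(t',t'')$. At this point $y>\mu(t)\ge3M/4$, so $A<4/(3M)<\rho F$ and $f=\rho F$. Since $0\le\check f\le\rho F$ there, we have $\kappa F\le v\le F$, and the descent test holds. □

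### 5.3. Failure of primal recovery

**Theorem 5.4.** *For every $\kappa\in(0,1)$ and $t_{\min}>0$, there are a starting point and stepsizes obeying Step 6 such that Algorithm 2.1, applied to (5.1) with exact evaluations and accumulation, has a set $K_0\subset K$ with the following properties:*

(i) *all but $O(\ln^2k)$ of the first $k$ iterations belong to $K_0$;*

(ii) *$\psi_0(\hat z^k)=-1$ for all $k\in K_0$, and $\hat z^k\to e_3e_3^T$ along $K_0$;*

(iii) *for each $\epsilon\in(0,1/2)$, the first iteration with $v_k\le\epsilon$ belongs to $K_0$.*

*Proof.* The set $K_0$ will consist of the short steps. Choose $u^1>0$ with $B(u^1)=\kappa/32$ and with $m(u^1)$ sufficiently large in terms of $\kappa$ and $t_{\min}$. The first model is a single $B$-cut. Choose $t_1$ so that the step divides $y$ by 4; then $t_1\ge3m(u^1)^2/8\ge t_{\min}$. By (5.2), $\check f_1\le B<-1/2$ at the trial point. So this is a null step with $v_1>1/2$ that adds an $A$-cut. Follow it by a short step.

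The rest of the run consists of cycles. Each starts after a descent step, at a high center whose data $F,m$ satisfy $Fm\ge3$. Let $N:=\lfloor m/(4t_{\min})\rfloor$. By Lemma 5.2, after at most $N$ short steps the current center $x$ satisfies

$$B(x)\ge F-1/m\ge2F/3,\qquad m\le m(x)<\hat y<2m,\tag{5.5}$$

so it remains high. The cycle has four parts. In (b) and (c), each probe is followed by one short step.

- (a) Make one $B$-probe and then $\lfloor N/2\rfloor$ short steps.
- (b) Make $B$-probes until $\bar m\ge8m/\rho$. Let $M$ be the smallest $B$-parameter that is at least $8m/\rho$. Make further $B$-probes until $\bar m\ge2M^2$.
- (c) Make $A$-probes while $2\bar\nu<M$.
- (d) Make a jump using $B_M$.

We check that the cycle can be carried out. The parameters $m(x)$ of the centers increase throughout the run, and before (d) they are below $2m$. Hence $B_M$ came from a probe. By the minimality of $M$, all parameters preceding that probe were below $8m/\rho$, so Lemma 5.3(i) gives $M<4(8m/\rho)^2$. It also shows that they were below $M/2$, and that later probes have parameters above $2M$. Since $2m\le M/2$, no parameter lies in $(M/2,M)$.

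The hypothesis of Lemma 5.3(ii) holds in (c), because $\hat y\le M$ and $\bar\nu+1\le M$. Each probe at least doubles $\bar m$ or $\bar\nu$, so (b) and (c) contain $O(\ln m)$ probes. For large $m$, the cycle therefore has at most $N$ short steps, and (5.5) applies throughout. Lemma 5.3(iii) now gives a center with

$$m^+\ge6m/\rho,\qquad2\rho F/3\le F^+<F.$$

Thus $F^+m^+\ge4Fm$, and the next cycle can start.

The stepsizes obey Step 6. A short step follows either a null step or another short step. A probe or jump follows a short step, after which every $t\ge t_{\min}$ is allowed. The only exception is the probe in (a), whose stepsize may be taken as large as needed.

(i) A cycle that has passed (a) by iteration $k$ has $m=O(k)$. Since $m$ grows geometrically, there are $O(\ln k)$ such cycles. Each has $O(\ln k)$ steps that are not short.

(ii) At a short step, $\hat z^k$ combines matrices of $B$-cuts only, so its value is $-1$. By (2.4), each cluster point along $K_0$ is feasible, and hence equals $e_3e_3^T$.

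(iii) Such an iteration exists because $v_k\to0$ on $K$. The first iteration and all probes have $v_k\ge1/2$. A jump has $v_k\ge2\kappa/m$ by (5.5), whereas the short step just before it has $v_{k-1}\le4t_{\min}/m^2<2\kappa/m$. So the first iteration with $v_k\le\epsilon$ is a short step. □

*Remark 5.5.* (i) Theorem 5.4 is consistent with [Kiw06, Thm. 5.2], whose subsequence must eventually lie among the $O(\ln^2k)$ exceptional iterations. The stopping test of [Kiw06, Rem. 5.3(iii)] remains reliable, because it compares $\psi_0(\hat z^k)$ with $f_{\hat u}^k$. Our example shows that small predicted descent and small infeasibility cannot replace this comparison.

(ii) The stepsizes in Theorems 4.3 and 5.4 are permitted by the method, but they are chosen adversarially. We do not claim that a particular practical updating rule generates them. By Theorem 3.4, for exact evaluations the failure is excluded by keeping each stepsize above $\theta$ times that of the latest descent step, for a fixed $\theta\in(1-\kappa,1)$.
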